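# Simplicial-Map Neural Networks of Quadratic Size with Optimal Euclidean Robustness in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simplicial-map neural network classifies by means of a triangulation of the input space, and its first hidden layer is proportional in width to the number of simplices. Such networks can be made robust to sufficiently small adversarial attacks. However, the known construction starts from a Delaunay triangulation, which can have order $n^{\lceil d/2\rceil}$ simplices for $n$ points in $\mathbb R^d$. We determine the worst-case size needed for optimal Euclidean robustness in every fixed dimension $d\ge3$. Let $\delta$ be the least distance between differently labelled data points. A classifier can be correct on the open ball of radius $\rho>0$ around each data point, and have no adversarial example of size $r$ anywhere, only if $2\rho+r\le\delta$. Whenever this inequality holds, we construct such a network with $O_d(n^2)$ simplices, using vertices outside the dataset. For $d\ge3$ and $2\rho+r=\delta$, some datasets require $\lfloor n^2/4\rfloor$ simplices. For $r=0$, the upper bound allows a different radius at each point, provided that differently labelled balls are disjoint. The proof relates exact separation of balls to constant-factor approximate nearest-neighbor search. In unbounded dimension, the same idea gives a randomized classifier with the exact margin $\delta/2$, polynomial size, and query time polynomial in $d$ and $\log n$.

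**Keywords:** simplicial map; neural network; adversarial examples; triangulation; separation of balls

## 1. Introduction

A classifier is exposed to adversarial examples when a slight displacement of an input changes its label [1]. There are two natural guarantees against this. The first is a *margin*: a ball of radius $\rho$ around each data point receives the label of that point. The second is *global robustness*: no two inputs at distance at most $r$ receive different labels, which requires an unlabelled band between the classes. The second guarantee alone can be met by labelling almost nothing, so we ask for both. If $\delta$ is the least distance between differently labelled data points, then necessarily $2\rho+r\le\delta$.

Paluzo-Hidalgo, Gonzalez-Diaz, Gutiérrez-Naranjo and Heras [2] obtained global robustness without training, using the networks of [3]. They map a Delaunay triangulation of the data to the simplex of labels. They then subdivide until a simplicial approximation resists attacks of a sufficiently small size. This leaves two questions: how much robustness can a simplicial map provide, and with how many simplices? Their proof does not bound the number of barycentric subdivisions. Each subdivision multiplies the size by $(d+1)!$, and the initial triangulation can already have $\Theta_d(n^{\lceil d/2\rceil})$ simplices [4].

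In this paper, we answer both questions for the Euclidean norm and fixed dimension. Every pair $\rho>0$, $r\ge0$ with $2\rho+r\le\delta$ is achieved with $O_d(n^2)$ simplices, including the case of equality (Theorem 3). For $d\ge3$, this order is optimal at equality (Theorem 4). The constant depends only on $d$, and no general position is assumed. For $r=0$, the radii may be any positive numbers for which differently labelled balls are disjoint. Hence, the margins of *any* classifier at $n$ given points can be matched by a simplicial map of quadratic size.

The construction has three steps. First, each pair of differently labelled balls is encoded by a point of $\mathbb R^{d+1}$, which we call its *neck*. An approximately nearest neck turns out to determine the exact label inside the balls. Second, we divide the domain into $O_d(n^2)$ cells, in each of which boundedly many hyperplanes separate the balls. Third, we turn this subdivision into a simplicial map at the cost of a constant factor. The first step does not depend on the dimension and also gives a fast randomized classifier with margin $\delta/2$ (Corollary 1).

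Earlier work on the size of simplicial-map networks discards simplices or trains the map [5,6], and does not aim at optimal robustness. Distance-based classifiers are known to attain the optimal margin [7]. To our knowledge, the best previous bound for a triangulation attaining it is $O_d(n^{\lceil d/2\rceil})$, obtained from the Voronoi diagram or, for unequal radii, the power diagram [8]. Our bound is smaller for every $d\ge5$. Approximate Voronoi diagrams have linear or near-linear size [9–11], and approximate nearest-neighbor search has been used for margin classifiers [12]. Applied to the data points, however, a $(1+\varepsilon)$-approximation guarantees only the margin $\delta/(2+\varepsilon)$, and the size bounds diverge as $\varepsilon\to0$. Robust memorization by ReLU networks [13,14] is measured in width or parameters, and we do not claim improvements in those measures.

Two ingredients are adapted from earlier work. Our cell decomposition is a version of the one behind approximate Voronoi diagrams [10]. The dataset in our lower bound is a version of the configuration of two interlocking arcs used for Gabriel graphs in [15].

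Section 2 fixes the terminology. Section 3 introduces necks and proves the local separation result. Section 4 constructs the networks and proves the lower bound. Section 5 contains conclusions and open problems.

## 2. Background

We write $[\![1,n]\!]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and $B(p,\rho)$ is the *open* ball of center $p$ and radius $\rho$. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. Constants in $O_d(\cdot)$ depend only on $d$.

**Definition 1.** *A labelled dataset $D$ consists of distinct points $p_1,\dots,p_n\in\mathbb R^d$ with labels $\ell_1,\dots,\ell_n\in[\![1,k]\!]$, not all equal. Indices $i,j$ are rivals if $\ell_i\ne\ell_j$. We put*
$$\delta_i=\min\{\|p_i-p_j\|:\ell_j\neq\ell_i\},\qquad \delta=\min_i\delta_i .$$

Let $L$ be the simplex whose vertices are the one-hot vectors $e_1,\dots,e_k$, and let $\bar e$ be its barycenter. Let $L^*$ be the subdivision obtained by joining $\bar e$ to the proper faces of $L$. A *simplicial map* sends the vertices of each simplex to vertices of a common simplex, and is affine on each simplex.

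**Definition 2.** *A simplicial-map neural network is a simplicial map $\mathcal N$ from a triangulation $K$ of a convex $d$-polytope in $\mathbb R^d$ to a subdivision of $L$. Its size is the number of $d$-simplices of $K$. A point $x$ has label $c$ if the $c$-th coordinate of $\mathcal N(x)$ is strictly larger than all the others. The points with no label form the decision boundary.*

As in the robust construction of [2], the vertices of $K$ need not be data points. The additional "unknown" label of [2] can be included as a label carried by no data point. The terminology is justified by the following result.

**Theorem 1** ([3], Theorem 4; see [2], Definition 11). *A simplicial map between finite pure complexes, whose domain has $N$ maximal simplices of dimension $d$ in $\mathbb R^d$, is computed by an explicit two-hidden-layer network. The first hidden layer has $(d+1)N$ neurons, and the width of the second depends only on the target complex.*

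**Definition 3.** *Let $\rho_1,\dots,\rho_n>0$ and $r\ge0$. A network $\mathcal N$:*

- *characterizes $D$ if $\mathcal N(p_i)=e_{\ell_i}$ for all $i$;*
- *has margins $(\rho_i)$ if, for all $i$, every point of $B(p_i,\rho_i)$ lies in the domain and has label $\ell_i$;*
- *is robust to attacks of size $r$ if no two points at distance at most $r$ have different labels.*

The first and third conditions are those of [2]. The third is vacuous for $r=0$. The last two together force
$$\rho_i+\rho_j+r\le\|p_i-p_j\|\qquad\text{for all rivals } i,j. \tag{1}$$

A point of a finite set $X$ is a *$c$-approximate nearest neighbor* of $x$ if its distance to $x$ is at most $c\cdot\operatorname{dist}(x,X)$. The next result is needed only for Corollary 1.

**Theorem 2** ([16,17]). *Fix $c>1$. Any $M$ points of $\mathbb R^d$ can be stored in a randomized data structure of size polynomial in $M$ and $d$. For any given query, it returns a $c$-approximate nearest neighbor with probability at least $2/3$, in time polynomial in $d$ and $\log M$.*

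## 3. Necks and Local Separation

To a ball $B(p,\rho)$ we associate its curvature $\kappa=1/\rho$ and the function
$$P(x)=\kappa\|x-p\|^2-\rho ,$$
which is negative exactly on the ball. Let $B(p',\rho')$ be a disjoint ball, with curvature $\kappa'$ and function $P'$. Completing the square gives $P(x)+P'(x)=w(\|x-m\|^2+h^2)$, where
$$w=\kappa+\kappa',\qquad m=\frac{\kappa p+\kappa'p'}{w},\qquad wh^2=\frac{\|p-p'\|^2}{\rho+\rho'}-(\rho+\rho').$$
The last expression is nonnegative because the balls are disjoint, and we take $h\ge0$.

**Definition 4.** *The neck of the two balls is $\nu=(m,h)\in\mathbb R^{d+1}$, and $w$ is its weight. Thus,*
$$P(x)+P'(x)=w\|x-\nu\|^2\qquad(x\in\mathbb R^d). \tag{2}$$

For tangent balls, the neck is the point of tangency. The use of necks is easiest to see when all radii are equal.

**Proposition 1.** *For rivals $i,j$, let $\nu_{ij}$ be the neck of $B(p_i,\delta/2)$ and $B(p_j,\delta/2)$. Let $x\in B(p_a,\delta/2)$. Suppose that $\nu_{ij}$ is a $\sqrt2$-approximate nearest neighbor of $x$ among these necks, with $\|x-p_i\|\le\|x-p_j\|$. Then $\ell_i=\ell_a$.*

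**Proof.** Let $G$ be the minimum of $P_u(x)+P_v(x)$ over all rivals $u,v$. The weights are equal, so (2) gives $P_i(x)+P_j(x)\le2G$. Hence $P_i(x)\le G$. Since $P_a(x)<0$, we get $P_i(x)+P_a(x)<G$. Therefore, $i$ and $a$ are not rivals. □

**Corollary 1.** *Every labelled dataset admits a randomized classifier of size polynomial in $n$ and $d$, with query time polynomial in $d$ and $\log n$, that has the following property. Any given point of $B(p_a,\delta/2)$ receives the label $\ell_a$ with probability at least $1-1/n$.*

**Proof.** Apply Theorem 2 with $c=\sqrt2$ to the fewer than $n^2$ necks. Query $O(\log n)$ independent copies and keep the closest neck returned. Output the label of the nearer of its two data points. □

For the network, we need a polyhedral counterpart of Proposition 1 that also handles unequal radii. From now on,
$$\eta=\frac1{250\,d}.$$
We call a subset of $\mathbb R^d$ *simple* if it is a Boolean combination of $O_d(1)$ half-spaces.

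**Definition 5.** *A set $C\subset\mathbb R^d$ is well placed with respect to a finite set $X\subset\mathbb R^{d+1}$ if there are $z\in\mathbb R^d$ and $0\le s\le S$, with $S>0$, such that:*

1. *$s\le\|x-z\|\le S$ for all $x\in C$;*
2. *each $\nu\in X$ is either inner, meaning $\|\nu-z\|\le\eta s$, or outer, meaning $\|\nu-z\|\ge S/\eta$.*

Consider nonempty finite families of red balls $B_i$ and blue balls $B'_j$, with every red ball disjoint from every blue ball. Denote their functions by $P_i,P'_j$ and their curvatures by $\kappa_i,\kappa_j'$. Let $G_{ij}=P_i+P'_j$, with neck $\nu_{ij}=(m_{ij},h_{ij})$ and weight $w_{ij}$.

**Definition 6.** *For a red index $i$, a point $x$ is $i$-safe if, for every blue index $j$, at least one of the following holds:*
$$\text{(S1)}\quad P_i(x)\le\tfrac13G_{ij}(x),\qquad\qquad \text{(S2)}\quad P_i(x)\le\kappa_i\|x-m_{ij}\|^2 .$$

Either condition gives $P_i(x)\le G_{ij}(x)$, that is, $P'_j(x)\ge0$. Hence, a safe point lies in no blue ball. The extra strength of the conditions will give global robustness.

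**Proposition 2.** *Let $C$ be simple and well placed with respect to the necks $\nu_{ij}$. Then there is a simple set $A\subseteq C$ that contains $C\cap\bigcup_iB_i$ and such that each of its points is $i$-safe for some $i$.*

**Proof.** Take $z,s,S$ from Definition 5, and call a pair inner or outer according to its neck. Write
$$t=\|x-z\|,\qquad t_\infty=\|x-z\|_\infty,\qquad G=\min_{i,j}G_{ij}.$$
The functions $F_i=P_i-\kappa_it^2$ are affine in $x$. By (2), on $C$ we have
$$(1-\eta)^2G_{ab}(z)\le G_{ab}(x)\le(1+\eta)^2G_{ab}(z)\qquad\text{for outer }(a,b), \tag{3}$$
$$G_{ab}(x)\ge(1-\eta)^2w_{ab}t^2,\quad |G_{ab}(x)-w_{ab}t^2|\le3\eta w_{ab}st\qquad\text{for inner }(a,b). \tag{4}$$
Also, $P_i-P_a=G_{ij}-G_{aj}$, so
$$P_i(x)<G_{ij}(x)-G_{aj}(x)\qquad\text{for } x\in B_a\text{ and all } i,j. \tag{5}$$
It suffices to cover $C$ by $O_d(1)$ simple subsets and construct a set $A$ for each of them.

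*Step 1: an outer pair is nearly minimal.* Let $C'\subseteq C$ be simple. Suppose that some outer pair $(i,j)$, with $\tau=G_{ij}(z)$, satisfies $G\ge(1-\eta)^2\tau$ on $C'$. Put
$$A=C'\cap\{F_i\le4\eta\tau\}.$$
If $x\in C'$ lies in a red ball, then (3) and (5) give
$$F_i(x)\le P_i(x)\le(1+\eta)^2\tau-(1-\eta)^2\tau=4\eta\tau ,$$
so $x\in A$. Next, $\kappa_it^2\le w_{ij}S^2\le\eta^2\tau$. Hence, on $A$,
$$P_i\le(4\eta+\eta^2)\tau\le G/3 ,$$
and all points of $A$ are $i$-safe.

If there is no inner pair, this settles the proposition: take $C'=C$ and the pair minimizing $G_{ij}(z)$.

*Step 2: removing the far and middle parts.* Otherwise, let $(i,j)$ now denote an inner pair of least weight $w$. Let $\tau$ be the minimum of $G_{ab}(z)$ over outer pairs, and put $T=\sqrt{\tau/w}$. If there is no outer pair, put $T=\infty$ and go to Step 3.

On $C\cap\{t_\infty\ge T\}$, inequalities (3) and (4) give $G\ge(1-\eta)^2\tau$. Thus, Step 1 applies with the outer pair attaining $\tau$.

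Cut $C\cap\{\eta T\le t_\infty\le T\}$ by a grid into $O_d(1)$ simple sets of diameter at most $S'=\eta^2T/2$. Let $z'$ be a point of one of them. Inner necks are at distance at least $(1-\eta)\|z'-z\|$ from $z'$. Outer necks are at distance at least $S/\eta-S\ge\|z'-z\|$. Both bounds are at least $\eta T/2=S'/\eta$. Therefore, this small set is well placed with parameters $z',0,S'$ and no inner pair, a case already settled.

*Step 3: the near part.* Let $C'=C\cap\{t_\infty\le\eta T\}$. Here $t\le T/3$, so (3) and (4) give, on $C'$,
$$G_{ab}\ge8wt^2\ \text{ for outer }(a,b),\qquad G\ge(1-\eta)^2wt^2. \tag{6}$$
We claim that every $x\in C'$ lying in a red ball $B_a$ satisfies
$$F_i(x)\le(6\eta w-\kappa_i/2)\,st. \tag{7}$$
If $(a,j)$ is outer, then (4)–(6) give $P_i(x)<0$. Hence $F_i(x)\le-\kappa_it^2\le-\kappa_ist$, which implies (7). If $(a,j)$ is inner, then $\kappa_a\ge\kappa_i$ by the minimality of $w$. Using (5), (4) and $w_{aj}=w+\kappa_a-\kappa_i$, we obtain
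$$F_i(x)\le(G_{ij}-wt^2)-(G_{aj}-w_{aj}t^2)-\kappa_at^2\le3\eta(2w+\kappa_a)st-\kappa_ast ,$$
which also implies (7).

Suppose first that $\kappa_i<w/10$. Put
$$A=C'\cap\{F_i\le wst_\infty/10\}.$$
This set is simple. It contains the points of $C'$ in red balls, by (7) and $t\le\sqrt d\,t_\infty$. On $A$, we have $P_i=F_i+\kappa_it^2\le wt^2/5\le G/3$ by (6). Thus, (S1) holds for every blue index.

Suppose now that $\kappa_i\ge w/10$. Then $6\eta w-\kappa_i/2\le-\kappa_i/4$. By (7), the simple set
$$A=C'\cap\{F_i\le-\kappa_ist_\infty/4\}$$
contains the points of $C'$ in red balls. Let $x\in A$ and let $b$ be a blue index. If $(i,b)$ is outer, then $P_i(x)\le wt^2\le G_{ib}(x)/3$ by (6). If $(i,b)$ is inner, then $\|m_{ib}-z\|\le\eta s$, and so
$$P_i(x)\le\kappa_i\Big(t^2-\frac{st}{4\sqrt d}\Big)\le\kappa_i(t^2-2\eta st)\le\kappa_i\|x-m_{ib}\|^2 .$$
Hence, $x$ is $i$-safe. □

## 4. Classification with Networks of Quadratic Size

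We first divide the domain into well-placed cells. Fix an axis-parallel closed cube $\Omega$. Its *dyadic cubes* are $\Omega$ and the cubes obtained by repeatedly splitting a cube into $2^d$ equal *children*. A *cell* is the closure of $Q\setminus Q'$, where $Q$ is dyadic and $Q'\subsetneq Q$ is dyadic or empty.

The following lemma is close to the separation properties established in [10]. We give a proof because we also need to control which cells meet.

**Lemma 1.** *Let $X\subset\mathbb R^{d+1}$ be finite and nonempty. Then $\Omega$ is the union of $O_d(|X|)$ cells with disjoint interiors, each well placed with respect to $X$. The cells can be ordered so that each meets at most $3^d$ earlier cells.*

**Proof.** Enlarge $X$ by its orthogonal projection onto $\mathbb R^d$. Let $\Lambda=4/\eta^2$. For a dyadic cube $Q$ with center $o(Q)$ and diameter $\lambda(Q)$, put
$$X(Q)=\{\nu\in X:\|\nu-o(Q)\|\le\Lambda\lambda(Q)\}.$$
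Call $Q$ *active* if $X(Q)$ contains two points at distance at least $\lambda(Q)$.

*There are $O_d(|X|)$ active cubes.* Let $\lambda_q=2^{-q}\lambda(\Omega)$, and let $u$ be the least integer with $2^u>2(\Lambda+1)$. For $q\ge-u$, choose nested sets $Y_q\subseteq Y_{q+1}\subseteq X$, where $Y_q$ is maximal among subsets with pairwise distances at least $\lambda_q$.

Let $Q$ be active, of diameter $\lambda_q$. The two points witnessing this are at distance less than $\lambda_q/2$ from two distinct points of $Y_{q+1}$. Both of these lie within $(\Lambda+1)\lambda_q$ of $o(Q)$, so one of them is not in $Y_{q-u}$. Charge $Q$ to that point. A point belongs to $Y_{q+1}\setminus Y_{q-u}$ for at most $u+1$ values of $q$, and it is charged $O_d(1)$ times for each.

*The cells.* Let $\mathcal S$ consist of the active cubes and their pairwise lowest common ancestors in the tree of dyadic cubes. This family is closed under lowest common ancestors and has at most twice as many members as there are active cubes. Call $\Omega$ and the children of members of $\mathcal S$ *frames*. For a frame $Q$, let $Q'$ be the member of $\mathcal S$ inside $Q$ that contains all other such members, or $\emptyset$ if there is none. When $Q'\ne Q$, take the closure of $Q\setminus Q'$ as a cell.

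A nonempty $Q'$ is the union of its children, which are frames. Moreover, every frame strictly inside $Q$ is contained in $Q'$. Therefore, these $O_d(|X|)$ cells cover $\Omega$ and have disjoint interiors.

*The order.* Order the cells by nonincreasing size of their frames. Let $C$ have frame $Q$, and let an earlier cell $C_1$, with frame $Q_1$, meet $C$. The interior of $C_1$ meets the interior of one of the at most $3^d$ dyadic cubes $R$ that have the size of $Q$ and meet $Q$. Then $R\subseteq Q_1$ and $R\not\subseteq Q_1'$. For a given $R$, at most one frame has these two properties, since $R\subseteq Q_2\subsetneq Q_1$ implies $R\subseteq Q_1'$. This proves the bound $3^d$.

*The cells are well placed.* Let $C$ have frame $Q$, and put $\lambda=\lambda(Q)$. If no point of $X$ is within $\lambda/\eta$ of $o(Q)$, take $z=o(Q)$, $s=0$ and $S=\lambda$.

Otherwise, there is $z\in X\cap\mathbb R^d$ within $\lambda/\eta$ of $o(Q)$. Since $Q\notin\mathcal S$, the diameter $\Delta$ of $X(Q)$ is less than $\lambda$. Put $s=\Delta/\eta$ and $S=2\lambda/\eta$. All of $C$ is within $S$ of $z$. The points of $X(Q)$ are inner. The other points of $X$ are outer, because $\Lambda\lambda-\lambda/\eta\ge S/\eta$.

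Finally, suppose that some $x\in Q\setminus Q'$ has $\|x-z\|<s$. Choose a dyadic cube $R\subset Q$ containing $x$, with $\Delta/2<\lambda(R)\le\Delta$. Every point of $X(Q)$ is within
$$\Delta+s+\lambda(R)\le(3+2/\eta)\lambda(R)\le\Lambda\lambda(R)$$
of $o(R)$. Hence, $R$ is active and $x\in R\subseteq Q'$, a contradiction. Thus, $\|x-z\|\ge s$ on $C$. □

Suppose that each cell is cut by $O_d(1)$ hyperplanes, including those that support the facets of its cubes. This divides it into $O_d(1)$ closed convex $d$-polytopes, which we call *pieces*. Pieces of different cells need not meet face to face. The next lemma shows that this costs only a constant factor.

**Lemma 2.** *Let the $N$ cells from Lemma 1 be cut into pieces, and assign at most one label to each piece. Then there is a simplicial-map neural network $\mathcal N$ on $\Omega$, with target $L^*$ and size $O_d(N)$, such that:*

1. *a point $x$ has label $c$ if and only if all pieces containing $x$ are assigned $c$;*
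2. *if such a point is a vertex of a piece, then $\mathcal N(x)=e_c$.*

**Proof.** The *type* of $x\in\Omega$ is the set of pairs $(\Pi,E)$, where $\Pi$ is a piece containing $x$ and $E$ is the face of $\Pi$ with $x\in\operatorname{relint}E$. A *stratum* is the set of all points of one type. We claim that the stratum of $x$ is
$$\Sigma=\bigcap_{(\Pi,E)\in\operatorname{type}(x)}\operatorname{relint}E .$$
One inclusion is clear. For the other, let $y\in\Sigma$. Each of these pieces has the same tangent cone at $y$ as at $x$, and so does $\Omega$. Since the pieces cover a neighborhood of $x$ in $\Omega$, they also cover a neighborhood of $y$. Pieces have disjoint interiors, so no further piece contains $y$. This proves the claim.

Thus, $\Sigma$ is the relative interior of the polytope $\overline\Sigma=\bigcap E$. If $y\in\overline\Sigma$, the stratum of $y$ lies in each of these faces $E$, and hence in $\overline\Sigma$. Consequently, the relative boundary of $\Sigma$ is a union of strata of smaller dimension. Write $\Sigma'<\Sigma$ for those strata. Every piece containing $\Sigma$ then contains $\Sigma'$.

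Choose a point $v_\Sigma$ in each stratum. By induction on dimension, triangulate $\overline\Sigma$ by coning its already triangulated boundary from $v_\Sigma$. We obtain a triangulation $K$ of $\Omega$ whose simplices correspond to the chains $\Sigma_0<\dots<\Sigma_q$. The relative interior of such a simplex lies in $\Sigma_q$.

To count, consider the last cell containing $x$ in the order of Lemma 1. Every other cell containing $x$ is among the at most $3^d$ earlier cells that meet it. Each cell has $O_d(1)$ pieces, each with $O_d(1)$ faces. Hence, there are $O_d(N)$ types. The pieces in the type of any stratum above $\Sigma_0$ are among the $O_d(1)$ pieces containing $\Sigma_0$. So only $O_d(1)$ chains start at $\Sigma_0$, and $K$ has $O_d(N)$ simplices.

Send $v_\Sigma$ to $e_c$ if all pieces containing $\Sigma$ are assigned $c$, and to $\bar e$ if there is no such $c$. If a vertex of a chain goes to $e_c$, then all later vertices do too. Each simplex therefore maps into an edge $\{\bar e,e_c\}$ of $L^*$, and we get a simplicial map $\mathcal N$.

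Let $x\in\Sigma$. If $v_\Sigma\mapsto\bar e$, then $\mathcal N(x)=\bar e$. If $v_\Sigma\mapsto e_c$, then $\mathcal N(x)=\beta e_c+(1-\beta)\bar e$ with $\beta>0$. This proves the first statement. The second follows because a vertex of a piece is a stratum by itself. □

### 4.1. Constructing Networks with Optimal Robustness

We can now prove the main result.

**Theorem 3.** *Let $D$ be a labelled dataset of $n$ points in $\mathbb R^d$. Let $\rho_1,\dots,\rho_n>0$ and $r\ge0$ satisfy one of the following conditions:*

- *(A) $r=0$, and $\rho_i+\rho_j\le\|p_i-p_j\|$ for all rivals $i,j$;*
- *(B) $2\rho_i+r\le\delta_i$ for all $i$.*

*Then, on any axis-parallel cube $\Omega$ containing the balls $B(p_i,\rho_i)$, there is a simplicial-map neural network of size $O_d(n^2)$ that characterizes $D$, has margins $(\rho_i)$, and is robust to attacks of size $r$.*

*In particular, a common margin $\rho>0$ and robustness of size $r$ are achieved with size $O_d(n^2)$ whenever $2\rho+r\le\delta$, that is, whenever any classifier achieves them.*

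**Proof.** Both conditions imply (1). Hence, $B_i=B(p_i,\rho_i)$ and $B'_j=B(p_j,\rho_j+r)$ are disjoint for every ordered pair of rivals. Let $X\subset\mathbb R^{d+1}$ consist of the necks of these pairs, the points $(p_i,\rho_i)$, and the points $(p_i,0)$. Lemma 1 gives $O_d(n^2)$ cells. Fix one of them, $C$, with parameters $z,s,S$.

*Step 1: balls of at most two labels meet $C$.* Suppose that $B_i$ meets $C$. If $(p_i,\rho_i)$ were inner, then $s>0$ and $B_i$ would lie within $2\eta s<s$ of $z$, which is impossible. So it is outer, and $S/\eta\le S+\sqrt2\rho_i$. It follows that
$$S\le2\eta\rho_i,\qquad \operatorname{diam}C\le\rho_i/4. \tag{8}$$
In particular, $B_i$ contains a ball of radius $R=S/(2\eta)\ge125S$ that meets $C$. Three different labels would give three centers within $R+S$ of $z$, at pairwise distances at least $2R$. However, among any three points in a ball of radius $R+S$, two are at distance at most $\sqrt3(R+S)<2R$.

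*Step 2: the network.* For each label $c$ whose balls meet $C$, apply Proposition 2. The red balls are the $B_i$ with $\ell_i=c$ that meet $C$. The blue balls are all the $B'_j$ with $\ell_j\neq c$. Call the resulting set $A_{C,c}$.

Cut $C$ by the hyperplanes defining these at most two sets, by the facet hyperplanes of its cubes, and by the coordinate hyperplanes through $z$. The interior of each piece is either contained in $A_{C,c}$ or disjoint from it. Assign to the piece a label $c$ for which it is contained, if there is one, choosing arbitrarily if there are two. Let $\mathcal N$ be the network given by Lemma 2. Its size is $O_d(n^2)$.

*Step 3: margins and data points.* If a piece of $C$ meets the open ball $B_i$, then so does its interior. That interior therefore lies in $A_{C,\ell_i}$. It lies in no $A_{C,c}$ with $c\ne\ell_i$, because such a set avoids $B_i'\supseteq B_i$. Thus, every piece meeting $B_i$ is assigned $\ell_i$, and every point of $B_i$ has label $\ell_i$.

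If $p_i\in C$, then $\|p_i-z\|\le S$, so $(p_i,0)$ is inner. Hence $s\le\|p_i-z\|\le\eta s$, which forces $p_i=z$. So $p_i$ is a vertex of a piece, and $\mathcal N(p_i)=e_{\ell_i}$. This completes the proof when $r=0$.

*Step 4: global robustness.* Assume (B) and $r>0$. For rivals $i,j$, put
$$u_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\qquad \gamma_{ij}=\|p_i-p_j\|-\rho_i-\rho_j-r\ge0,$$
and define the closed set
$$W_i=\{x:\langle x-p_i,u_{ij}\rangle\le\rho_i+\gamma_{ij}/2\ \text{ for all rivals } j\text{ of } i\}.$$
If $i,j$ are rivals, $x\in W_i$ and $y\in W_j$, then
$$\|y-x\|\ge\langle y-x,u_{ij}\rangle\ge\|p_i-p_j\|-\rho_i-\rho_j-\gamma_{ij}=r. \tag{9}$$

Let $x\in A_{C,c}$. It is $i$-safe for some $i$ with $\ell_i=c$ and $B_i\cap C\ne\emptyset$. We show that $x\in W_i$. Fix a rival $j$, and abbreviate
$$u=u_{ij},\quad \gamma=\gamma_{ij},\quad \rho=\rho_i,\quad \rho'=\rho_j+r,\quad \xi=\langle x-p_i,u\rangle .$$
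We must prove $\xi\le\rho+\gamma/2$. At least one of the following cases occurs.

1. *$\rho>2\rho'$.* By (B), $\gamma\ge\rho-\rho'\ge\rho/2$. By (8), $\xi\le\rho+\rho/4\le\rho+\gamma/2$.

2. *(S2) holds.* We have $m_{ij}=p_i+\mu u$, where $\mu=\rho(\rho+\rho'+\gamma)/(\rho+\rho')$ lies in $[\rho,\rho+\gamma]$. Expanding (S2) gives $2\mu\xi\le\mu^2+\rho^2$. Hence $\xi\le(\mu+\rho)/2\le\rho+\gamma/2$.

3. *(S1) holds and $\rho\le2\rho'$.* Let $\Phi=2P_i-P'_j$, so that (S1) reads $\Phi(x)\le0$. The coefficient of $\|x\|^2$ in $\Phi$ is $2/\rho-1/\rho'\ge0$, and both centers lie on the line $p_i+\mathbb Ru$. Hence, $f(\zeta)=\Phi(p_i+\zeta u)$ is convex and $f(\xi)\le\Phi(x)\le0$. On the other hand,
$$f(0)=-2\rho-P'_j(p_i)<0,\qquad f(\rho+\gamma/2)=\gamma+\Big(\frac2\rho-\frac1{\rho'}\Big)\frac{\gamma^2}4\ge0 .$$
By convexity, $f>0$ beyond $\rho+\gamma/2$. Therefore $\xi\le\rho+\gamma/2$.

Taking closures, every piece assigned $c$ lies in $\bigcup_{\ell_i=c}W_i$, and so does every point with label $c$. By (9), points with different labels are at distance at least $r$. Equality cannot occur: the labelled sets are relatively open in $\Omega$, so one point could be moved slightly towards the other without changing its label. □

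Condition (A), with two labels, gives a statement that does not mention networks. Given $n$ open red and blue balls with distinct centers and arbitrary radii, no red ball meeting a blue one, there is a simplicial complex with $O_d(n^2)$ simplices that contains the red balls and avoids the blue balls. It is formed by the simplices of $K$ in the pieces assigned the red label.

**Remark 1.** Taking $r=0$ and $\rho_i=\delta_i/2$ gives the margins of the nearest-neighbor rule. That rule itself cannot be represented so economically.

Take a generic set with $\Theta_d(n^{\lceil d/2\rceil})$ Voronoi vertices [4], all interior to the domain. By averaging over random two-labellings, we can arrange that at least half of these vertices have both labels among their $d+1$ nearest data points. At such a vertex $v$, the normals of the incident facets of the decision boundary span $\mathbb R^d$.

Suppose that the region of the first label is $\{f>0\}$, with $f$ affine on each simplex of a triangulation. Let $\sigma$ be the simplex containing $v$ in its relative interior. A second zero of $f$ in $\sigma$ would make $f$ invariant along a line direction near $v$, contradicting the statement about normals. Hence, distinct such vertices have distinct simplices $\sigma$, and the size is at least of order $n^{\lceil d/2\rceil}$.

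### 4.2. Quadratic Size Is Necessary

The lower bound applies to all continuous piecewise affine classifiers. Labels, margins and robustness are understood as in Definitions 2 and 3.

**Theorem 4.** *Let $d\ge3$, $n\ge2$, $\rho>0$ and $r\ge0$. There is a dataset of $n$ points in $\mathbb R^d$, with two labels and $\delta=2\rho+r$, that has the following property. Let $\mathcal N$ be a continuous $\mathbb R^2$-valued map on a convex set that is the union of $N$ polytopes, on each of which $\mathcal N$ is affine. If $\mathcal N$ has common margin $\rho$ and is robust to attacks of size $r$, then $N\ge\lfloor n^2/4\rfloor$.*

**Proof.** Scale so that $2\rho+r=1$. Let $\varepsilon>0$ be small. In this proof, implicit constants may depend on $n,d,\rho$, but not on $\varepsilon$ or $\mathcal N$.

For $0\le i<\lfloor n/2\rfloor$ and $0\le j<\lceil n/2\rceil$, give labels 1 and 2, respectively, to
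$$p_i=\big(i\varepsilon,\,0,\,\tfrac12i^2\varepsilon^2,\,0,\dots,0\big),\qquad q_j=\big(0,\,j\varepsilon,\,1-\tfrac12j^2\varepsilon^2,\,0,\dots,0\big).$$
Then
$$\|p_i-q_j\|^2=1+\tfrac14(i^2+j^2)^2\varepsilon^4,$$
so $\delta=1$. The unit vector from $p_i$ to $q_j$ is $u_{ij}=(-i\varepsilon,j\varepsilon,1,0,\dots,0)+O(\varepsilon^2)$. Thus, the lines spanned by these $\lfloor n^2/4\rfloor$ vectors make pairwise angles of at least $\varepsilon/2$.

Let $Z_{ij}=\{y\perp u_{ij}:\|y\|\le\varepsilon^2\}$. For $y\in Z_{ij}$, consider the segment
$$I_{ij}(y)=\{p_i+y+\xi u_{ij}:|\xi-\rho|\le M\varepsilon^4\}.$$
Choose the constant $M$ large and then $\varepsilon$ small. By Pythagoras' theorem, the first endpoint lies in $B(p_i,\rho)$ and the second in $B(q_j,\rho+r)$. The segment lies between $p_i+y$ and $q_j+y$, so it is contained in the domain. Its first endpoint has label 1. Its second does not, since it is within distance $r$ of a point of $B(q_j,\rho)$.

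Let $f$ be the first coordinate of $\mathcal N$ minus the second. The first zero of $f$ on the segment belongs to a polytope that also contains points with $f>0$. On that polytope, $f$ agrees with a nonconstant affine function, whose zero set is a hyperplane. Therefore, there is a family of at most $N$ hyperplanes such that each segment $I_{ij}(y)$ meets one of them.

For a hyperplane $H$ of this family, let $\theta_{ij}(H)$ be the fraction of the $(d-1)$-volume of $Z_{ij}$ occupied by the points $y$ with $I_{ij}(y)\cap H\neq\emptyset$. We have shown that $\sum_H\theta_{ij}(H)\ge1$ for every $i,j$.

Suppose that the normal line of $H$ makes an angle of at least $\varepsilon/4$ with $\mathbb Ru_{ij}$. Then these points $y$ lie in a slab of width at most $2M\varepsilon^4/\sin(\varepsilon/4)=O(\varepsilon^3)$. Since $Z_{ij}$ has radius $\varepsilon^2$, we get $\theta_{ij}(H)=O(\varepsilon)$. For each $H$, the angle condition fails for at most one pair $(i,j)$. Summing gives
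$$\lfloor n^2/4\rfloor\le\sum_H\sum_{i,j}\theta_{ij}(H)\le N\,(1+O(\varepsilon)).$$
As $N$ is an integer, the result follows for sufficiently small $\varepsilon$. □

## 5. Conclusions and Future Work

Simplicial maps attain the whole feasible trade-off $2\rho+r\le\delta$ between a common Euclidean margin and global robustness. In every fixed dimension $d\ge3$, the worst-case cost at equality is $\Theta_d(n^2)$ simplices. The exponent $\lceil d/2\rceil$ of Delaunay and Voronoi constructions is therefore avoidable. Robustness constrains pairs of balls, and it is enough to know approximately which pair is the most constraining at each point.

Several questions remain. Theorem 3 covers every feasible family of radii when $r=0$. For $r>0$ it assumes (B), and we do not know whether the necessary condition (1) suffices for quadratic size. Our constant grows very rapidly with $d$, and we have optimized neither it nor the construction time. Finally, it would be useful to find the exact order of the size when $2\rho+r=(1-\varepsilon)\delta$, and to determine which other norms admit an exponent independent of the dimension.
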